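# Joint Channel Assignment and Routing in Multi-radio Mesh Networks: The Kc(q)/I Bound by Even Splitting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a multi-radio mesh network, channels, routes and transmission times have to be chosen together. Alicherry, Bhatia and Li stated that their RCL algorithm approximates the best fair throughput within a factor $Kc(q)/I$. Here $K$ is the number of channels, $I\le K$ is the least number of radios at a router, and $c(q)$ is a packing constant. We work in their model: routers in the plane, uniform ranges, static channels, slotted time and splittable traffic.

We obtain this factor from one averaging inequality, by splitting the linear programming flow on each link evenly over the same $I$ channels. The inequality also proves the bound for RCL once a guard is added, which acts only when RCL would otherwise discard traffic. Some repair is necessary: on an explicit network, RCL as printed has fair throughput zero. Our bounds hold for every valid packing constant. The published value $c(1)=4$ is not valid, but a separate, slower polynomial algorithm attains the factor $4K/I$.

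**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless communication

**General Terms:** Algorithms, Theory

**Keywords:** Channel assignment, approximation algorithm, linear programming

## 1. INTRODUCTION

A mesh router with several radios can use several channels at once. If each radio stays on one channel, however, the choice of channels determines both which links exist and which transmissions collide. Channel assignment and routing therefore constrain each other.

Alicherry, Bhatia and Li [1] approach this problem through a linear program. Their RCL algorithm turns its solution into a channel assignment by splitting nodes, filling channels greedily and regrouping connected components. Their main result [1, Theorem 2] asserts an approximation factor of $Kc(q)/I$, and its proof rests on an analysis of the greedy filling. This paper makes three contributions.

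- We show that the factor needs none of the three phases. An even split attains it, against the same linear program and for arbitrary demands, link rates and radio counts (Theorem 1). The whole channel assignment argument is inequality (4).
- We deduce the bound for RCL with a one-line guard, and hence for every run of the printed algorithm that discards no traffic (Theorem 2). The proof never examines which channel the greedy rule chooses.
- We show that the theorem is false for RCL exactly as printed, and that $c(1)=4$ is not a packing bound. We recover the factor $4K/I$ by another algorithm (Section 8).

Sections 2 and 3 set up the problem. Sections 4, 5 and 6 treat scheduling, routing and channel assignment, and Section 7 proves the theorems. Section 8 contains the corrections, which the theorems do not use. Related work and conclusions follow. The only outside result used is that rational linear programs can be solved in polynomial time.

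## 2. SYSTEM MODEL AND ASSUMPTIONS

The model is that of [1]. The nodes $V$ are points in the plane, and some are gateways to a wired network. There are $K$ channels. Node $v$ has a demand $l(v)\ge0$ and $I(v)$ radios, where $1\le I(v)\le K$. Put $I=\min_v I(v)$.

The links $E$ are the ordered pairs of distinct nodes at distance at most $R_T$. Link $e$ has rate $r(e)>0$ on every channel. Two links *interfere* if an endpoint of one is within distance $R_I=qR_T$ of an endpoint of the other, where $q\ge1$. Let $N[e]$ be the set of links that interfere with $e$, including $e$ itself.

A set of links is *independent* if no two of its members interfere. A *packing constant* $c(q)$ is an integer that bounds the size of every independent subset of every $N[e]$, in all networks with range ratio $q$.

All data are rational. To keep the optimum finite, some non-gateway has positive demand. Polynomial time means polynomial in $K$ and the input length.

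## 3. PROBLEM FORMULATION AND ALGORITHM OVERVIEW

An *allocation* $x$ gives each link $e$ an airtime $x(e,i)\ge0$ on each channel $i$. Its *totals*, *loads* and *interference* are

$$\mu(e)=\sum_{i=1}^K x(e,i),\qquad L_x(e,i)=\sum_{g\in N[e]}x(g,i),\qquad \mathrm{Int}(x)=\max_{e,i}L_x(e,i).$$

The allocation *routes* $\lambda$ if the flow $r(e)\mu(e)$ has net outflow exactly $\lambda l(v)$ at every non-gateway $v$, and at most $\lambda l(v)$ at every gateway $v$. A gateway passes the difference to the wired network. This condition is linear and depends only on the totals. If $x$ routes $\lambda$, then $x/\zeta$ routes $\lambda/\zeta$ for any $\zeta>0$.

Node $v$ *uses* channel $i$ if $x(e,i)>0$ for some link $e$ at $v$. The allocation *respects the radios* if each $v$ uses at most $I(v)$ channels.

A *solution of value* $\lambda$ consists of:

- a set of at most $I(v)$ channels for each node $v$;
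- a periodic slotted schedule in which, for each slot and channel, the active links are independent and their endpoints all hold that channel;
- an allocation routing $\lambda$, with $x(e,i)$ at most the fraction of slots in which $e$ is active on $i$.

Let $\mathrm{OPT}$ be the supremum of these values. Fix a packing constant and put

$$B=\frac{Kc(q)}{I}\ge1.$$

Our algorithm, **EVEN**, has three steps.

1. **Routing.** Solve the linear program of Section 5.
2. **Channel assignment.** Divide each link's total equally among channels $1,\dots,I$.
3. **Scaling and scheduling.** Scale the allocation until no load exceeds 1, and schedule the links first-fit.

## 4. INTERFERENCE FREE LINK SCHEDULING

### 4.1 A Necessary Condition

**LEMMA 1.** *One may take $c(q)=16$ for all $q\ge1$, and $c(q)=8$ for all $q\ge2$.*

PROOF. Take $R_I$ as the unit of length, and let $o$ be the midpoint of $e$. Each link of an independent subset of $N[e]$ has an endpoint within $1+1/(2q)$ of $o$. Choose one such endpoint per link. The chosen points are pairwise more than 1 apart. The disks of radius $1/2$ around them are disjoint and lie in a disk of radius 2, so by area there are at most 16.

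If $q\ge2$, the points lie within $5/4$ of $o$, and at most one lies within $1/2$ of $o$. Suppose two of the others, at distances $s,t\in[1/2,5/4]$ from $o$, subtend an angle of at most $45^\circ$ there. Their squared distance is at most $s^2+t^2-\sqrt2\,st$. This convex function is below $0.93$ at the corners of $[1/2,5/4]^2$, and hence throughout the square, a contradiction. So there are at most seven others. ∎

This covers the values $c(2)=8$ and $c(2.5)=12$ listed in [1].

### 4.2 A Sufficient Condition

**LEMMA 2.** *Let $x$ be a rational allocation that routes $\lambda$ and respects the radios, and let $\zeta=\max\{1,\mathrm{Int}(x)\}$. Then a solution of value $\lambda/\zeta$ can be computed in polynomial time.*

PROOF. Give each node the channels it uses, and represent the period by $[0,1)$. On each channel $i$, take the links in any order. Give $e$ the earliest $x(e,i)/\zeta$ units of time, not necessarily contiguous, that no earlier link of $N[e]$ holds on $i$. Those links hold at most

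$$\frac{L_x(e,i)-x(e,i)}{\zeta}\le 1-\frac{x(e,i)}{\zeta}$$

units, so there is room. The result is an interference free schedule for $x/\zeta$.

Each link adds at most one breakpoint to the channel's time line. By induction, all breakpoints are multiples of $1/T$, where $T$ is the least common denominator of the numbers $x(e,i)/\zeta$. We thus obtain a schedule with $T$ slots, written as polynomially many intervals whose endpoints have polynomial bit length. ∎

## 5. ROUTING

The following is the program LP1 of [1], written in airtimes. Maximize $\lambda$ over allocations $x$ that route $\lambda$ and satisfy

$$x(e,i)\le1\quad\text{for all }e,i,\tag{1}$$

$$\sum_{e\text{ at }v}\mu(e)\le I(v)\quad\text{for all }v,\tag{2}$$

$$L_x(e,i)\le c(q)\quad\text{for all }e,i.\tag{3}$$

The program is feasible and bounded. Let $(x^*,\lambda^*)$ be an optimum, with totals $\mu^*$.

**LEMMA 3.** $\lambda^*\ge\mathrm{OPT}$.

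PROOF. Consider the 0–1 indicators of the link–channel pairs active in one slot of a solution. They satisfy (1). They satisfy (2) because $v$ has at most one active link on each of its channels, and (3) by the definition of $c(q)$. Their average over the slots therefore satisfies (1)–(3). So does the solution's allocation, which is entrywise no larger. ∎

## 6. CHANNEL ASSIGNMENT

### 6.1 Even Splitting

The optimum $x^*$ need not respect the radios. Call an allocation *good* if it has totals $\mu^*$, respects the radios, and has interference at most $B$.

**LEMMA 4.** *The allocation with $\bar x(e,i)=\mu^*(e)/I$ for $i\le I$, and $\bar x(e,i)=0$ for $i>I$, is good.*

PROOF. Its totals are $\mu^*$, and no node uses more than $I$ channels. For $i\le I$, constraint (3) gives

$$L_{\bar x}(e,i)=\frac1I\sum_{g\in N[e]}\mu^*(g)=\frac1I\sum_{j=1}^K L_{x^*}(e,j)\le\frac{Kc(q)}{I}.\tag{4}$$

All other loads are zero. ∎

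### 6.2 The RCL Assignment and the Guard

This subsection is not needed for EVEN. RCL chooses an optimum $x^*$ of least total airtime, by a second linear program, and deletes the links with $\mu^*(e)=0$. It then proceeds as follows [1, Algorithms 3–5 and Section 7].

- **Phase 1.** Each node $v$ is split into $\lfloor I(v)/I\rfloor$ copies, which share its radios and receive at least $I$ each. The links at $v$ are dealt to the copies, each copy accepting total airtime up to its number of radios. When a copy fills, the current link is cut into two *pieces*. Everything fits, by (2). An uncut link counts as one piece, and pieces interfere exactly as their links do.
- **Phase 2.** The pieces are placed in turn on channels $1,\dots,I$. Each step chooses a channel that can accept a positive amount, and adds the largest amount that is at most 1, is at most the piece's remainder, and keeps all loads at most $B$. When no step is possible, the next piece is taken.
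- **Phase 3.** On each channel, the pieces with positive airtime form connected components, each initially a group. Groups from the same channel are merged until at most $K$ remain, which is possible since $I\le K$. Each group gets its own channel. Copies and pieces are then reunited.
- **Post processing.** A linear program minimizes the interference, keeping the totals fixed and allowing each link only the channels that both its endpoints already use.

RCL finishes by scaling and scheduling as in Lemma 2. The choices left open above are made by greedy rules that compare polynomially many sums of airtimes. The bound does not depend on these rules.

Phase 2 may move on while part of a piece is unplaced. We then say that it *discards traffic*. We add one instruction before Phase 3.

> **Guard.** If Phase 2 has discarded traffic, replace its output by the even split of every piece over channels $1,\dots,I$.

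## 7. ALGORITHM ANALYSIS

**THEOREM 1.** *In the model of Section 2, for every packing constant $c(q)$, scaling and scheduling any good rational allocation gives a solution of value at least*

$$\frac{I}{Kc(q)}\,\lambda^*\ \ge\ \frac{I}{Kc(q)}\,\mathrm{OPT}.$$

*In particular, EVEN is a polynomial time $Kc(q)/I$ approximation algorithm for joint routing, channel assignment and interference free scheduling.*

PROOF. A good allocation routes $\lambda^*$, respects the radios and has $\zeta\le B$. Apply Lemmas 2 and 3. EVEN obtains a good allocation from one linear program and Lemma 4. ∎

For RCL, it remains to see that the additional steps do no harm.

**THEOREM 2.** *Under the same assumptions, RCL with the guard returns, in polynomial time, a solution of value at least $\lambda^*/B\ge\mathrm{OPT}/B$. So does every run of RCL without the guard that discards no traffic.*

PROOF. After the guard, all airtime lies on channels $1,\dots,I$ and all loads are at most $B$. This holds by (4) if the guard acts, and by the rule of Phase 2 otherwise.

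In Phase 3, each new channel carries part of what a single old channel carried, so the loads stay at most $B$. The pieces at one copy on one old channel lie in one component, and so move together. Hence each copy still uses at most $I$ channels, and $v$ uses at most $I\lfloor I(v)/I\rfloor\le I(v)$. The allocation is therefore good. Post processing keeps it good, since it adds no channel to a node and the current allocation is one of its candidates. Theorem 1 gives the bound.

For the running time, Phase 1 makes at most one cut per copy. A step of Phase 2 places a whole unit, finishes the piece, or permanently closes a channel to it. Since $\mu^*(e)\le K$, there are at most $K+1+I$ steps per piece. Each merge in Phase 3 removes a group. All airtimes in these phases are multiples of $1/(ID)$, where $D$ is the least common denominator of the totals $\mu^*$. What remains is linear programming and Lemma 2. ∎

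## 8. TWO CORRECTIONS TO THE PUBLISHED STATEMENT

### 8.1 Phase 2 Can Discard Traffic

Lemma 7 of [1] asserts that no traffic is ever discarded. Its proof infers from a channel being closed to $e$ that the load of $e$ itself on that channel equals $B$. But the full load may belong to another link of $N[e]$, and to different links on different channels.

The example below uses the two greedy rules of [1, Algorithm 4]. First, nodes are visited in non-increasing order of total incident airtime, and a visit processes all remaining links at that node. Second, a step chooses the available channel giving the least *component interference*. This is the largest load when only links in the same connected component of a channel are counted.

**PROPOSITION 1.** *There is a network with $q=2$, $K=2$, two radios per node and $\mathrm{OPT}>0$ on which RCL without the guard, run with $c(2)=8$, has value zero however ties are broken.*

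PROOF. Let $R_T=10$ and $R_I=20$. Here $B=8$. The nodes are the endpoints of the following links.

| Link | Tail | Head | Demand at tail |
|---|---|---|---|
| $a_1$ | $(-10,0)$ | $(0,0)$ | 1 |
| $a_2$ | $(10,0)$ | $(0,0)$ | 1 |
| $g_1$ | $(-10,20)$ | $(-10,30)$ | 1/2 |
| $g_2$ | $(10,20)$ | $(10,30)$ | 1/2 |
| $h_1,\dots,h_7$ | near $(0,45)$ | near $(0,45)$ | 2 each |

The $h_k$ have fourteen distinct endpoints, all within distance 1 of $(0,45)$. The heads are gateways with no demand. The named links have rate 1, and all other links have rate $1/2$.

The named links in $N[g_j]$ are $a_j,g_1,g_2,h_1,\dots,h_7$. The same holds for the reverse of $g_j$. Every remaining link either is incident to $(0,0)$ or lies in the cluster at $(0,45)$, and links of these two kinds do not interfere. Thus every $N[e]$ omits a named link of demand at least 1.

*Routing.* Constraint (2) at the tail of $h_1$ gives $\lambda^*\le1$. Send each demand over its named link, half on each channel. This satisfies (1) and (2). The demands sum to 17, so every load is at most $(17-1)/2=8$. Hence $\lambda^*=1$.

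Each tail must spend airtime at least equal to its demand, with equality only if it sends on its named link alone. Minimizing total airtime therefore makes $\mu^*$ equal to the demand on each named link, and zero elsewhere. Phase 1 changes nothing.

*Phase 2.* The node order puts $g_1$ and $g_2$ last. Until then all quantities are integers, so every step places one unit. Call a step *clean* if neither endpoint of the link already uses the chosen channel. After clean steps, each channel carries at most one unit of each $h_k$ and at most one unit of $a_1,a_2$ together. So a further clean step is available while any of these units remains, and it keeps all loads at most 8. It gives component interference 1, whereas any other step gives 2. All these steps are therefore clean.

Consequently each $h_k$ has one unit on each channel. After renaming the channels, $a_j$ has its unit on channel $j$. Now

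$$L_x(g_1,1)=L_x(g_2,2)=8.$$

Since $g_1$ and $g_2$ interfere, both channels are closed to both links. The later steps only preserve or scale totals, so the tails of $g_1$ and $g_2$ send nothing, and the value is zero. Theorem 1 gives $\mathrm{OPT}\ge1/8$. ∎

### 8.2 The Value c(1) = 4

Take $R_I=R_T=1$, and center a regular pentagon of circumradius $0.9$ at an endpoint of a link $e$. Its sides are longer than $1.05$. Five links of length $0.01$, one at each vertex, form an independent subset of $N[e]$. So the value $c(1)=4$ listed in [1] is not a packing constant. The factor it would give can still be attained, at the price of a much larger linear program.

**PROPOSITION 2.** *In the model of Section 2, for every $q\ge1$, a solution of value at least $I\cdot\mathrm{OPT}/(4K)$ can be computed in polynomial time.*

PROOF. Take $R_I=1$. Tile the plane with half-open squares of side 3, and give them four colors according to the parities of their row and column. Assign each link to the square containing its tail. Links in different squares of one color have tails more than 3 apart, so they do not interfere. Each square divides into 25 cells of diameter less than 1, so an independent set within one square has at most 25 links.

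Introduce a variable $y_S\ge0$ for each such nonempty set $S$. There are polynomially many. Maximize $\lambda$ subject to three conditions: the variables of each square sum to at most 1; $0\le\mu(e)\le\sum_{S\ni e}y_S$ for every $e$; and the totals $\mu$ route $\lambda$. Call the optimum $\lambda'$.

Given any solution, let $y_S$ be the fraction of slot–channel pairs in which $S$ is exactly the active set of its square, and divide the solution's totals by $K$. This shows that $\lambda'\ge\mathrm{OPT}/K$.

Now take an optimum of the program, and give each color a quarter of the period. During its quarter, each square runs its sets one after another, set $S$ for time $y_S/4$ on all of channels $1,\dots,I$. This supports airtime $\mu(e)/4$ on each of those channels, and so routes $I\lambda'/4$. ∎

## 9. RELATED WORK

The problem, the linear program, RCL and the factor $Kc(q)/I$ are due to Alicherry, Bhatia and Li [1]. Lemma 3, and the checks on Phase 3 and the running time in Theorem 2, condense their arguments. All comments here concern the MobiCom 2005 text; we have not compared the later journal version.

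The first-fit argument of Lemma 2 is known. It appears in Kumar et al. [7], on whom [1] builds, in Hamdaoui and Ramanathan [5], and in Gupta, Musacchio and Walrand [4]. Ganesan [3] determines the worst-case loss of this sufficient condition for any conflict graph. Lemma 1 uses the area and angle arguments familiar from unit disk graphs [9], in place of the circle packing result cited in [1].

Giving all routers the same channels is also old; see Draves, Padhye and Zill [2]. Raniwala, Gopalan and Chiueh [10] observe that it can perform poorly, and [1] sets it aside for that reason. Kyasanur and Vaidya [8] use related comparisons between networks with different numbers of channels and radios. The observation made here is that this baseline already meets the bound of [1], and that it supplies the step missing from the analysis of RCL.

Proposition 2 is a coarse form of the grid method of Hochbaum and Maass [6]. Wan [11] gives approximation schemes and sharper first-fit bounds for the single-channel problem. As we recall, that paper also corrects the constant for $q=1$, and we claim no novelty for the ideas of Section 8.2.

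## 10. CONCLUSION AND FUTURE WORK

The factor $Kc(q)/I$ has two sources. Packing costs $c(q)$, and folding $K$ channels evenly onto $I$ costs $K/I$. Once RCL is guarded against discarding traffic, its remaining steps preserve this guarantee. They may well help in practice, since EVEN leaves $K-I$ channels idle. A natural next question is on which networks they provably improve the factor.
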